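# Self-Enforcing Privacy Noise in Energy Trading: When It Attains Social Optimum and How Much It Can Hide

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether prosumers in a peer-to-peer (P2P) energy market would submit the noisy bids of a privacy mechanism, and whether noise that they accept can offset their market power. We study intercept bidding with quadratic costs. Prosumers receive signals computed from the true demands and then bid freely. We first show that Nash bids computed from independently perturbed demands are never an equilibrium. We then place the noise in a disclosed demand total. With equal costs and exchangeable demands, adding non-trading households to this total makes the unique equilibrium exactly socially optimal and immune to cartels, at one explicit market sensitivity. With unequal costs, independent Gaussian demands and expected trades contracted in advance, we find the least total sensitivity that, suitably divided, permits the optimum. Exactly optimal bids cannot be differentially private. For Gaussian demands, we determine the least cost of an equilibrium whose bids satisfy Gaussian differential privacy at every adjacency radius. In the symmetric market, the strongest such privacy has a closed form, and sufficiently weak privacy is compatible with beating the non-private Nash equilibrium precisely when bids are strategic complements.

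## I. Introduction

### A. Background

In a P2P energy market, each prosumer can move the price, so buyers and sellers trade less than a social planner would choose. Under intercept function bidding, this inefficiency vanishes as the community grows [2], but it generally remains positive in a finite community.

Cao and Chen [1] made equilibrium seeking in this market differentially private by perturbing each prosumer's data with Laplacian noise. In their simulations, some noisy runs cost less than the Nash equilibrium. They suggested that noise can offset strategic behavior.

However, prosumers who are strategic about the price can also be strategic about the noise. Once the algorithm stops, they are free to submit other bids. This leads to our question: *if prosumers submit only best responses, how much efficiency and how much privacy can noise deliver?*

### B. Related Work

Kearns et al. [3] compute jointly private recommendations that form approximate equilibria of large games. We require an exact equilibrium and protect the entire bid vector. Private information design is studied in [4], [5] for finite databases. Liu and Rahimian [6] find that privacy noise can induce Cournot firms to share information, but that it lowers surplus once they do. Chiu and Hale [7] identify dynamic games in which privacy noise benefits an individual agent.

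The closest methods come from information design. Our notion of self-enforcement is the Bayes correlated equilibrium of Bergemann and Morris [8], who describe it by moment conditions and show that noisy disclosure can be optimal for Cournot firms. Miyashita and Ui [9] reduce Gaussian information design to a semidefinite program (SDP). Theorem 4 adds an exact privacy constraint to their reduction. Bergemann, Heumann and Morris [10] show that market power under demand function competition depends on the information structure.

Efficiency and resistance to cartels can also be obtained by redesigning payments [11], [12]. Here, every trade in the bidding market is settled at the single clearing price. Table I compares our results with earlier ones for this market.

**Table I. Results for intercept function bidding**

| Result | Exact equilibrium | Private bids | Efficiency |
|---|---|---|---|
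| [2] | Yes | No | Optimal in the large-market limit |
| [1] | No | Yes | No better than Nash on average |
| Theorems 2, 3 | Yes | No | Exactly optimal, under the stated conditions |
| Theorem 4 | Yes | Yes | Best possible, for Gaussian demands |

### C. Contribution and Organization

There are two main contributions.

1. *Exact cancellation of market power.* For equal costs and exchangeable demands, one noisy public number and a matching sensitivity give the social optimum in a community of any size. For unequal costs and independent Gaussian demands with no expected trade, we find a sharp threshold on the total sensitivity.
2. *Limits of self-enforcing privacy.* For independent demands, we give an inference attack that applies to every equilibrium under every disclosure rule. For Gaussian demands, we determine the exact trade-off between cost and Gaussian privacy over all mechanisms, including nonlinear ones.

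Section II presents the game and the attack. Section III gives the mechanism and its properties. Section IV contains numerical examples, and Section V concludes. The main proofs are in the appendices.

*Notations:* For a random variable, $\tilde y=y-\mathbb Ey$. For a vector, $\bar y$ is the average of its entries. The identity matrix is $\mathbf I$, with columns $e_i$. We write $\Pi=\mathbf 1\mathbf 1^\top/I$ and $P=\mathbf I-\Pi$. Demands, noises and bids have finite second moments.

## II. Peer-to-Peer Energy Trading Game

### A. Mathematical Model

There are $I\ge2$ prosumers, and $n=I-1$. Prosumer $i$ has a private net demand $d_i\in\mathbb R$ and a public cost coefficient $c_i>0$. It bids $b_i\in\mathbb R$. The price, its purchase and its cost are

$$\lambda=\frac1S\sum_jb_j,\qquad q_i=b_i-a_i\lambda,\qquad J_i=c_i(d_i-q_i)^2+\lambda q_i,$$

where $a_i>0$ and $S=\sum_ja_j$. Thus $\sum_iq_i=0$. Except in Theorem 3, we use a common sensitivity $a_i=a$, as in [1].

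Let $D=\sum_jd_j$ and $w_i=c_i^{-1}/\sum_jc_j^{-1}$. The socially optimal trades are $q_i^\circ=d_i-w_iD$. Since $c_iw_i$ does not depend on $i$, the expected total cost exceeds its minimum by

$$L=\mathbb E\sum_ic_i(q_i-q_i^\circ)^2 .$$

Put $h_i=2c_i+1/(S-a_i)$. Define a matrix $H$ and residuals $r_i$ by

$$(Hb)_i=h_iq_i+\lambda,\qquad r_i=2c_id_i-(Hb)_i .$$

Then $\partial J_i/\partial b_i=-(1-a_i/S)r_i$, and $J_i$ is strictly convex in $b_i$. Expanding $b_i=q_i+a_i\lambda$ and using market clearing gives

$$\Phi(b):=\sum_i\frac{(Hb)_i\,b_i}{1+a_ih_i}=\sum_i\frac{h_iq_i^2+a_i\lambda^2}{1+a_ih_i}>0\quad(b\ne0).\tag{1}$$

Hence $H$ is invertible. The complete-information Nash equilibrium is $b^*(d)=2H^{-1}Cd$, where $C=\operatorname{diag}(c_i)$. We denote its gap by $L_{\rm NE}$.

For a common sensitivity, let

$$g_i=2ac_i+\frac1n,\qquad A_i=\frac{2c_i}{H_{ii}}=\frac{ac_iI}{ac_in+1},\qquad\beta_i=A_id_i .$$

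Then $aH_{ij}=(1-g_i)/I$ for $j\ne i$. The best response of prosumer $i$ increases with the other bids (strategic complements) exactly when $g_i>1$.

### B. Self-Enforcing Mechanisms

The law of $d$ is common knowledge. A *disclosure rule* sends each prosumer a signal $z_i$, which is a randomized function of $d$. In an *equilibrium*, each bid minimizes its owner's expected cost given $(d_i,z_i)$.

We assume that a trusted device, such as a feeder meter, computes the signals from the true demands. Participation is given, and prosumers are strategic only in their bids.

**Lemma 1.** Bids that are functions of $(d_i,z_i)$ form an equilibrium if and only if $\mathbb E[r_i\mid d_i,z_i]=0$ for all $i$. Each disclosure rule has at most one equilibrium, up to null sets.

*Proof.* The first claim is the first-order condition, and strict convexity excludes mixed best responses. If two equilibria differ by $\delta$, then $\mathbb E[(H\delta)_i\delta_i]=0$ for all $i$. By (1), $\delta=0$. This is Rosen's argument [13]. ∎

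**Definition 1.** A mechanism $\mathcal M$, that is, a randomized map from $d$ to $b$, is *self-enforcing* if

$$\mathbb E[r_i\mid d_i,b_i]=0\quad\text{for all }i.\tag{2}$$

Every equilibrium satisfies (2) by the tower property. Conversely, (2) makes $b$ the equilibrium for the signals $z_i=b_i$. The definition therefore covers all disclosure rules.

### C. Deviation and Adversarial Inference Model

The algorithm of [1] adds noise $\gamma_i$ to $\beta_i$. When it converges, its output is $b^*(d+\nu)$ with $\nu_i=\gamma_i/A_i$, and every prosumer learns $d+\nu$.

**Proposition 1.** Let the costs be arbitrary.

1. If $\nu$ is independent of $d$ and not almost surely zero, then $b^*(d+\nu)$ is not self-enforcing. If also $\mathbb E\nu=0$, its gap is at least $L_{\rm NE}$.
2. Suppose all $d_i$ and $\nu_i$ are mutually independent and the disclosure is $T=d+\nu$. Then $T$ and the equilibrium bid $b_i$ determine $d_i$ exactly.
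3. Suppose the demands are independent. For every self-enforcing mechanism, the estimates $\hat\beta_i=\mathbb E\beta_i+b_i-b_i^*(\mathbb Ed)$ satisfy

$$\sum_i\mathbb E(\hat\beta_i-\beta_i)^2\le\frac{\rho^2}{I}\sum_i\operatorname{Var}\beta_i,\qquad\rho=1+\max_i\max\{g_i,1/g_i\}.$$

The proof is in Appendix A. Part 3 shows that, for bounded $\rho$, equilibrium bids in a large market reveal almost all of the variation in the demands.

*Example:* Under the algorithm of [1], prosumer $i$ best responds by subtracting $\gamma_i$ from its recommended bid. This saves $nH_{ii}\gamma_i^2/(2I)$. With $I=6$, $a=100$, $c_1=0.015$ and Laplace scale $5$, as in [1], prosumer 1 saves 0.59 dollars on average.

## III. Self-Enforcing Private Energy Trading

### A. Algorithm Design

Two demand vectors are *$\mu$-adjacent* if they differ in one entry, by at most $\mu$.

**Definition 2** ([14]). $\mathcal M$ is *$\varepsilon$-differentially private* if $\mathbb P[\mathcal M(d)\in\mathcal S]\le e^\varepsilon\,\mathbb P[\mathcal M(d')\in\mathcal S]$ for all events $\mathcal S$ and all $\mu$-adjacent $d,d'$.

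**Definition 3.** $\mathcal M$ is *$\sigma$-private* if, whenever $d,d'$ differ only in entry $i$, some randomized map sends $\mathcal N(d_i,\sigma^2)$ to $\mathcal M(d)$ and $\mathcal N(d_i',\sigma^2)$ to $\mathcal M(d')$.

Definition 3 is $(\mu/\sigma)$-Gaussian differential privacy [15] for every $\mu>0$. A larger $\sigma$ means stronger privacy.

Our noise is the demand of *phantom households*, which resemble the prosumers but do not trade. For equal costs $c_i=c$, put

$$\theta=ac,\qquad g=2\theta+\frac1n,\qquad\omega=\frac{ng+1}{I}.$$

> **Algorithm 1: Trading with phantom demand**
>
> *Input:* Integers $M,K\ge0$ and the mean demand $m$.
>
> 1. Let $\Gamma_0$ be the total demand of $M$ phantoms. For each prosumer $i$, let $\Gamma_i$ be the total demand of $K$ further phantoms.
> 2. Send $z_i=D+\Gamma_0+\Gamma_i$ to prosumer $i$.
> 3. Prosumer $i$ bids $b_i=xd_i+k\,[z_i+(\omega-1)Km]$, where
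>
> $$N=I+M+\omega K,\qquad x=\frac{2\theta(N-1)}{\omega N-1},\qquad k=\frac{2\theta(\omega-1)}{\omega N-1}.$$

The intuition is as follows. A prosumer with high demand who sees the exact total concludes that the others have low demand. It expects low bids from them and, when $g>1$, lowers its own. Noise weakens this inference and so increases trade. The right amount replaces the trade lost to market power.

### B. Proof of Properties

*A1:* The costs are equal. All demands, including phantom ones, are i.i.d. with mean $m$ and variance $s^2>0$.

**Theorem 1.** Under A1, the bids of Algorithm 1 are the unique equilibrium for its signals, and

$$L=cns^2\left[(1-x)^2+k^2K\right],\qquad L_{\rm NE}=\frac{cs^2}{ng^2}.$$

Suppose also that $M,K\ge1$, $g\ne1$, and the log-density of a demand is $(1/\ell)$-Lipschitz on $\mathbb R$. Then the bid vector is $\varepsilon$-differentially private with

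$$\varepsilon=\frac\mu\ell\left(1+\frac{N-1}{|\omega-1|}\right).$$

The proof is in Appendix B. Laplace and logistic demands satisfy the density condition. Since $z_j$ is a function of $(d_j,b_j)$, the guarantee also holds against all other prosumers acting together.

With common noise alone, the gap can be zero, and the demands need not be independent.

**Theorem 2.** Let the costs be equal, $K=0$, $M\ge1$ and

$$a=\frac1c\left(1+\frac{I}{2M}\right).\tag{3}$$

Let the $I+M$ demands have any exchangeable joint law, and publish their total $z$.

1. The unique equilibrium is $b_i=d_i+z/M$. It gives $q=q^\circ$ for every realization.
2. No cartel can lower its expected joint cost by pooling its members' information and changing their bids.

The proof is in Appendix C. Neither the operator nor the bidders need the demand law to use this rule, and common shocks such as weather are allowed. The signal can be the reading of a meter that covers the community and $M$ similar non-trading households.

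The bids in Theorem 2 are not differentially private. No exactly optimal bid vector can be, because it determines $q^\circ$. A prosumer who sees only its signal, its trade and the price learns just $D$ and $z$.

We next allow unequal costs and individual sensitivities.

*A2:* The demands are independent with variances $s_i^2>0$, and $\mathbb Eq^\circ=0$.

Appendix D shows that $\mathbb Eq^\circ=0$ is necessary for $L=0$. It can be arranged by contracting the expected trades in advance, which replaces $d_i$ by $d_i-\mathbb Eq_i^\circ$.

**Theorem 3.** Assume A2, with arbitrary costs, and put $\theta=S/\sum_jc_j^{-1}$.

1. If $\theta<1$, no self-enforcing mechanism has $L=0$, however $S$ is divided among the prosumers.
2. If $\theta\ge1$ and the demands are Gaussian, there are sensitivities $a_i>0$ summing to $S$ and a disclosure rule whose unique equilibrium has $L=0$. The rule uses at most one scalar noise.
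3. If $\theta>1$, then in every self-enforcing mechanism with $L=0$, the price has a nonzero residual after linear regression on the demands.

The proof is in Appendix D. Part 3 says that, above the threshold, an affine mechanism can be efficient only if it contains noise.

Finally, we require private bids and return to a common sensitivity. Let $\Sigma=\operatorname{Cov}(d)$ and $W=\mathbf I-w\mathbf 1^\top$. Let $L_0$ be the Nash gap at the deterministic demand $\mathbb Ed$. Consider the following problem in a matrix $G$ and a symmetric matrix $B$:

$$\begin{aligned}\min\quad&L_0+\operatorname{Tr}\!\left[C\left(PBP-2PG\Sigma W^\top+W\Sigma W^\top\right)\right]\\ \text{s.t.}\quad&(2C\Sigma-HG\Sigma)_{ii}=0,\qquad(2C\Sigma G^\top-HB)_{ii}=0,\\&B\succeq G(\Sigma+\sigma^2e_ie_i^\top)G^\top,\qquad i=1,\dots,I.\end{aligned}\tag{4}$$

By Schur complements, (4) is an SDP when $\Sigma\succ0$.

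**Theorem 4.** Let $d$ be Gaussian with $\Sigma\succ0$, and let $\sigma>0$.

1. For arbitrary costs, a self-enforcing $\sigma$-private mechanism exists if and only if (4) is feasible. The least gap $L^*(\sigma)$ of such a mechanism is the value of (4).
2. If $\Sigma$ is diagonal, such a mechanism exists for some $\sigma>0$ if and only if $g_i\ne1$ for all $i$.
3. Under A1, it exists if and only if
$$\sigma^2\le\sigma_{\max}^2:=\frac{n(g-1)^2\,s^2}{4\sqrt g\,(n+\sqrt g)(1+n\sqrt g)}.\tag{5}$$
4. Assume A1 and (5). If $g<1$, then $L^*(\sigma)>L_{\rm NE}$. If $g>1$, the signals of Algorithm 1 attain $L^*(\sigma)$ when $\Gamma_0,\dots,\Gamma_I$ are independent Gaussians with suitable variances, and
$$\lim_{\sigma\to0}L^*(\sigma)=cns^2\max\{0,1-2\theta/\omega\}^2<L_{\rm NE}.$$
This limit is zero exactly when $ac\ge1$.

The impossibility statements and cost lower bounds also hold for mechanisms that are $(\mu/\sigma)$-differentially private for every $\mu>0$.

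The proof is in Appendix E. For fixed $ac$, (5) gives $\sigma_{\max}=O(s/\sqrt I)$. Stronger privacy is impossible in equilibrium at any cost.

## IV. Case Studies

All values below are evaluations of the formulas above.

### A. Fidelity Analysis

Take $I=6$ and $a=100$ from [1], with a common cost $c=0.025$ and $K=0$. Each trade is $x$ times its optimal value. Table II shows that too little noise causes under-trading and too much causes over-trading. Two phantoms give the optimum, in agreement with (3).

**Table II. Effect of common noise**

| $M$ | 0 | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $x$ | 25/26 | 60/61 | 1 | 45/44 | 75/71 | 10/9 |
| $L/L_{\rm NE}$ | 1 | 0.18 | 0 | 0.35 | 2.15 | 8.35 |

### B. Privacy Guarantee

Take $ac=1$, $K=1$, $M\ge1$ and Laplace demands of scale $\ell$. Theorem 1 gives

$$\varepsilon=\frac{N\mu}{\ell},\qquad\frac{L}{L_{\rm NE}}=\frac{5(2I-1)^2}{(2N-1)^2}.$$

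With $N=3I$, the bids are an exact equilibrium, satisfy pure differential privacy, and have less than $5/9$ of the non-private Nash gap. The protection is strong only for demand changes that are small relative to $\ell/I$.

For Gaussian demands and $ac=2.5$, the ceiling $\sigma_{\max}/s$ is $0.327$ with 6 prosumers and $0.088$ with 101 prosumers.

## V. Conclusion

This paper studied privacy noise that must survive the prosumers' own bidding decisions. There are two main findings.

1. Zero-mean noise added independently to the demands cannot improve the Nash outcome on average. Noise in a disclosed aggregate removes the whole strategic loss under the conditions of Theorems 2 and 3.
2. Equilibrium itself limits privacy. In the symmetric Gaussian market the limit is exactly (5), and it tends to zero as the community grows with $ac$ fixed.

Unlike the algorithm of [1], our mechanisms need a trusted source of signals. Strategic reporting to that source, capacity limits and network constraints remain open.

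## Appendix A: Proof of Proposition 1

*Part 1.* Put $b'=b^*(\nu)$. Then $b=b^*(d)+b'$ and $r=-2C\nu=-Hb'$. If (2) holds, then $\mathbb Er_i=0$ and $\mathbb E[r_ib_i]=0$. Independence gives $\mathbb E[r_ib_i^*(d)]=0$, so $\mathbb E[r_ib_i']=0$. Hence $\mathbb E\Phi(b')=0$, which forces $\nu=0$. The cost claim follows from Jensen's inequality, conditionally on $d$.

*Part 2.* Let $\hat d=\mathbb E[d\mid T]$ and set

$$b_i=b_i^*(\hat d)+A_i(d_i-\hat d_i).$$

Independence gives $\mathbb E[d_j\mid d_i,T]=\hat d_j$ for $j\ne i$. Therefore

$$\mathbb E[(Hb)_i\mid d_i,T]=2c_i\hat d_i+H_{ii}A_i(d_i-\hat d_i)=2c_id_i .$$

By Lemma 1 this is the equilibrium. Since $A_i>0$, the bid formula can be solved for $d_i$.

*Part 3.* Let $b^0=b^*(\mathbb Ed)+\tilde\beta$ and $\delta=b-b^0=\hat\beta-\beta$. The residuals of $b^0$ satisfy

$$ar_i^0=\frac{g_i-1}{I}\sum_{j\ne i}\tilde\beta_j .$$

We have $r=r^0-H\delta$. Also $\mathbb E[r_i\delta_i]=0$, because $\delta_i$ is a function of $(d_i,b_i)$. By Cauchy–Schwarz and independence,

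$$\mathbb E[a\Phi(\delta)]=\sum_i\frac{\mathbb E[ar_i^0\delta_i]}{1+g_i}\le\left(\mathbb E\|\delta\|^2\right)^{1/2}\Big(\frac1I\sum_j\operatorname{Var}\beta_j\Big)^{1/2}.$$

On the other hand, (1) gives

$$a\Phi(\delta)=\sum_i\frac{g_i(\delta_i-\bar\delta)^2+\bar\delta^2}{1+g_i}\ge\frac{\|\delta\|^2}{\rho}.$$

The two inequalities give the claim. ∎

## Appendix B: Proof of Theorem 1

The definitions give

$$\omega x+k=2\theta,\qquad x+kN=2\theta.\tag{B.1}$$

The matrix $aH=gP+\Pi$ has diagonal entries $\omega$ and off-diagonal entries $(1-\omega)/n$. By (B.1), $\mathbb Eb_i=2\theta m$, so $\mathbb Er_i=0$ and $ar_i=2\theta\tilde d_i-a(H\tilde b)_i$. Here

$$a(H\tilde b)_i=(\omega x+k)\tilde d_i+\Big(\frac{x(1-\omega)}n+k\Big)\sum_{j\ne i}\tilde d_j+k\tilde\Gamma_0+k\omega\tilde\Gamma_i+\frac{k(1-\omega)}n\sum_{j\notin\{0,i\}}\tilde\Gamma_j .$$

The first term is $2\theta\tilde d_i$. The last is centered and independent of $(d_i,z_i)$. The remaining terms involve the $n+M+K$ summands of $z_i$ other than $d_i$. By symmetry, these have equal conditional means given $(d_i,z_i)$. Their coefficients sum to

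$$x(1-\omega)+k(N-1)=0.$$

Thus $\mathbb E[r_i\mid d_i,z_i]=0$, and Lemma 1 applies.

The formula for $L$ follows from

$$q-q^\circ=(x-1)Pd+kP(\Gamma_1,\dots,\Gamma_I)^\top.$$

The Nash trades are $(2\theta/g)Pd$, and $1-2\theta/g=1/(ng)$. This gives $L_{\rm NE}$.

For privacy, increase $d_i$ by $t$, where $|t|\le\mu$. Decrease one phantom in $\Gamma_0$ by $t$ and one in $\Gamma_i$ by $xt/k$. All bids are unchanged. This translation changes the joint density of the phantoms by a factor of at most $\exp[(1+|x/k|)\mu/\ell]$. Finally, $|x/k|=(N-1)/|\omega-1|$. ∎

## Appendix C: Proof of Theorem 2

Here $N=I+M$, and (3) says $2\theta-1=N/M$. Put $v=\bar d-z/N$. The stated bids give

$$q_i=d_i-\bar d=q_i^\circ,\qquad a(\lambda-2c\bar d)=-\frac NMv .$$

Fix a cartel $\mathcal T$ of size $t$ with $1\le t\le I$. Its joint cost is convex in its bids. Indeed, its production costs are convex, and its payment has quadratic part

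$$\frac{1-t/I}{Ia}\Big(\sum_{j\in\mathcal T}b_j\Big)^2 .$$

Let $e=\sum_{j\in\mathcal T}(d_j-z/N)$, so that $\sum_{j\in\mathcal T}q_j=e-tv$. At the stated bids, for each $i\in\mathcal T$,

$$Ia\,\frac{\partial}{\partial b_i}\sum_{j\in\mathcal T}J_j=(I-t)\,a(\lambda-2c\bar d)+e-tv=e-\frac{I(N-t)}{M}\,v.\tag{C.1}$$

Condition on $z$ and the cartel's demands. By exchangeability, each of the other $N-t$ demands has conditional mean $z/N-e/(N-t)$. Exactly $I-t$ of them belong to prosumers. Hence

$$\mathbb E[v\mid d_{\mathcal T},z]=\frac eI\Big(1-\frac{I-t}{N-t}\Big)=\frac{Me}{I(N-t)} .$$

So (C.1) has conditional mean zero, and convexity proves Part 2. The case $t=1$ and Lemma 1 prove Part 1. ∎

## Appendix D: Proof of Theorem 3

Let $u_i=a_i/S$ and $X=2\theta D-S\lambda$. Note that $Sc_iw_i=\theta$. If $q=q^\circ$, then

$$b_i=q_i^\circ+u_i(2\theta D-X),\qquad Sr_i=X-\frac{q_i^\circ}{1-u_i}.\tag{D.1}$$

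*Necessary conditions.* Suppose the mechanism is self-enforcing and $L=0$. From $\mathbb Er_i=0$ we get $\mathbb Eq_i^\circ=(1-u_i)\mathbb EX$. Summing over $i$ gives $\mathbb EX=0$, and hence $\mathbb Eq^\circ=0$.

Next, $\operatorname{Cov}(r_i,d_i)=0$ gives $\operatorname{Cov}(X,d_i)=\alpha_is_i^2$, where $\alpha_i=(1-w_i)/(1-u_i)>0$. Therefore

$$X=\sum_j\alpha_j\tilde d_j+\eta,\tag{D.2}$$

with $\eta$ centered and uncorrelated with $d$. Substituting in (D.1),

$$Sr_i=\sum_{j\ne i}\Big(\alpha_j+\frac{w_i}{1-u_i}\Big)\tilde d_j+\eta,\qquad\tilde b_i=\tilde d_i+u_i\Big[\sum_j\Big(2\theta-\frac{w_i}{u_i}-\alpha_j\Big)\tilde d_j-\eta\Big].$$

Thus $\operatorname{Cov}(r_i,b_i)=0$ is equivalent to

$$\operatorname{Var}\eta=R_i(u):=\sum_{j\ne i}s_j^2\Big(\alpha_j+\frac{w_i}{1-u_i}\Big)\Big(2\theta-\frac{w_i}{u_i}-\alpha_j\Big).\tag{D.3}$$

*Signs of $R_i$.* Put $\Delta_j=u_j-w_j$, so that $\sum_j\Delta_j=0$. The last factor in (D.3) equals

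$$2(\theta-1)+\frac{\Delta_i}{u_i}-\frac{\Delta_j}{1-u_j}.$$

For $j\ne i$ we have $1-u_j\ge u_i$. If $i$ maximizes $\Delta_i$, then $\Delta_i\ge0$ and

$$\frac{\Delta_j}{1-u_j}\le\frac{\Delta_i}{1-u_j}\le\frac{\Delta_i}{u_i}.$$

If $i$ minimizes $\Delta_i$, both inequalities are reversed. Hence, for every $u$:

- $\min_iR_i(u)<0$ if $\theta<1$;
- $\max_iR_i(u)\ge0$ if $\theta\ge1$, with strict inequality if $\theta>1$.

The first statement contradicts (D.3), which proves Part 1. The second gives $\operatorname{Var}\eta>0$ when $\theta>1$. The regression residual of $\lambda$ is $-\eta/S$, which proves Part 3.

*Part 2.* Let $\theta\ge1$ and consider the simplex

$$\mathcal U=\Big\{u:\ \sum_iu_i=1,\ u_i\ge\frac{w_i}{2\theta}\text{ for all }i\Big\}.$$

The functions $R_i$ are continuous on $\mathcal U$, so the sets $\mathcal U_i=\{u\in\mathcal U:R_i(u)=\max_jR_j(u)\}$ are closed and cover it. On the facet $u_i=w_i/(2\theta)$, the last factor in (D.3) is $-\alpha_j$. There $R_i<0\le\max_jR_j$, so $\mathcal U_i$ misses that facet.

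Consequently, the face spanned by any set of vertices is covered by the sets $\mathcal U_i$ with the same indices. The Knaster–Kuratowski–Mazurkiewicz lemma [16] states that closed sets with this property have a common point. At that point, all $R_i$ equal one value $R\ge0$.

Take $a_i=Su_i$ and draw $\eta\sim\mathcal N(0,R)$ independently of $d$. Define $X$ by (D.2) and $b$ by (D.1). Then $S\lambda=2\theta D-X$ and $q=q^\circ$. Each $r_i$ is centered, uncorrelated with $(d_i,b_i)$, and jointly Gaussian with them. So (2) holds. Disclose $z_i=b_i-d_i$ and apply Lemma 1. ∎

## Appendix E: Proof of Theorem 4

For any mechanism, let

$$G=\operatorname{Cov}(b,d)\Sigma^{-1},\qquad B=\operatorname{Cov}(b),\qquad V=B-G\Sigma G^\top .$$

The following lemma combines the Chapman–Robbins inequality [17] with Gaussian integration by parts.

**Lemma 2.** Suppose the mechanism is $\sigma$-private, or $(\mu/\sigma)$-differentially private for every $\mu$. Then $V\succeq\sigma^2Ge_ie_i^\top G^\top$ for all $i$.

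*Proof.* Fix a vector $v$ and let $\psi(d)=\mathbb E[v^\top b\mid d]$. In the first case, data processing bounds the $\chi^2$-divergence of $\mathcal M(d+te_i)$ from $\mathcal M(d)$ by $e^{t^2/\sigma^2}-1$. In the second, it is at most $(e^{|t|/\sigma}-1)^2$. Both bounds are $(1+o(1))t^2/\sigma^2$ as $t\to0$. By Cauchy–Schwarz,

$$\left|\mathbb E\psi(d+te_i)-\mathbb E\psi(d)\right|^2\le(1+o(1))\frac{t^2}{\sigma^2}\,\mathbb E\operatorname{Var}(v^\top b\mid d).$$

The last expectation is at most $v^\top Vv$, the error of linear regression.

A Gaussian change of measure gives $\mathbb E\psi(d+te_i)=\mathbb E[\psi(d)\Lambda_t]$, where

$$\Lambda_t=\exp\!\left(te_i^\top\Sigma^{-1}\tilde d-\tfrac12t^2(\Sigma^{-1})_{ii}\right).$$

As $t\to0$, $(\Lambda_t-1)/t\to e_i^\top\Sigma^{-1}\tilde d$ in mean square. Dividing the inequality by $t^2$ therefore gives $(v^\top Ge_i)^2\le v^\top Vv/\sigma^2$. ∎

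*Part 1.* Condition (2) gives $\mathbb Eb=b^*(\mathbb Ed)$ and $\operatorname{Cov}(r_i,d_i)=\operatorname{Cov}(r_i,b_i)=0$. The latter are the equalities in (4), and Lemma 2 gives its inequalities. Since $q-q^\circ=Pb-Wd$, the objective equals $L$.

Conversely, given a feasible $(G,B)$, take

$$b=b^*(\mathbb Ed)+G\tilde d+\zeta,\qquad\zeta\sim\mathcal N(0,V)\text{ independent of }d.$$

The equalities and joint normality imply (2). For each $i$, the inequality lets us write $\zeta=\sigma Ge_i\xi+\zeta'$ in law, with $\xi$ standard normal and independent of $\zeta'$. The bids then depend on $d_i$ only through $d_i+\sigma\xi$, so they are $\sigma$-private.

The minimum is attained. By (1), the second equalities bound $\operatorname{Tr}B$ by a constant times $\|G\|$. The inequalities bound $\|G\|^2$ by a constant times $\operatorname{Tr}B$. Hence the closed feasible set is bounded.

*Part 2.* If $g_i=1$, then $ar_i=2ac_id_i-b_i$. Condition (2) forces $b_i=2ac_id_i$, which is not private.

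Otherwise, let $G_1=2H^{-1}C$ and $G_0=\operatorname{diag}(A_i)$. These describe the equilibria with full disclosure and with none. Both pairs $(G_j,G_j\Sigma G_j^\top)$ satisfy the equalities in (4), and so does their midpoint. At the midpoint,

$$V=\tfrac14(G_1-G_0)\Sigma(G_1-G_0)^\top.$$

The matrix

$$H(G_1-G_0)=\operatorname{diag}\Big(\frac{g_i-1}{aI}\Big)(\mathbf 1\mathbf 1^\top-\mathbf I)\,G_0$$

is invertible, so $V\succ0$. The inequalities therefore hold for small $\sigma$.

*Part 3.* By Part 2 we may assume $g\ne1$. Problem (4) is convex and invariant under permutations of the prosumers. After averaging over permutations, we may take $G=xP+y\Pi$ and $V=v_1P+v_0\Pi$, with $v_0,v_1\ge0$. Since $aH=gP+\Pi$, the objective and equalities become

$$L=cn\left[(1-x)^2s^2+v_1\right],\qquad ngx+y=2\theta I,\qquad ngv_1+v_0=s^2(2\theta-y)(y-x).\tag{E.1}$$

Parametrize the line $ngx+y=2\theta I$ as

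$$(x,y)=(1-\tau)\Big(\frac{2\theta}g,\,2\theta\Big)+\tau\Big(\frac{2\theta}\omega,\,\frac{2\theta}\omega\Big).$$

Using $\omega-1=n(g-1)/I$, we obtain

$$ngv_1+v_0=s^2Z\tau(1-\tau),\qquad Z=\frac{4\theta^2n(g-1)^2}{I\omega g}>0 .$$

Thus $0\le\tau\le1$ and $x,y>0$. The inequalities in (4) then require $v_0,v_1>0$ and reduce to

$$\frac{nx^2}{v_1}+\frac{y^2}{v_0}\le\frac I{\sigma^2}.\tag{E.2}$$

Write $n\sqrt g\,x+y=(1-\tau)U+\tau U'$, where

$$U=\frac{2\theta(n+\sqrt g)}{\sqrt g},\qquad U'=\frac{2\theta(1+n\sqrt g)}{\omega}.$$

By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

$$\frac{nx^2}{v_1}+\frac{y^2}{v_0}\ge\frac{[(1-\tau)U+\tau U']^2}{s^2Z\tau(1-\tau)}\ge\frac{4UU'}{s^2Z}=\frac I{\sigma_{\max}^2}.$$

Equality holds for $\tau=U/(U+U')$ and $v_1/v_0=x/(y\sqrt g)$. This proves (5).

*Part 4.* The Nash slope $2\theta/g$ is less than one, and $\omega$ lies strictly between $1$ and $g$.

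If $g<1$, every feasible point has $x<2\theta/g$. Hence $L>L_{\rm NE}$.

If $g>1$, every feasible point has $x\in(2\theta/g,\,2\theta/\omega)$. Any such $x$, with any sufficiently small $v_1>0$, is feasible once $\sigma$ is small enough. This gives the stated limit. Moreover, $2\theta\ge\omega$ is equivalent to $\theta\ge1$.

It remains to identify the optimal signals for $g>1$. Here $y>x>0$. Suppose $v_0<v_1$, and lower $v_1$ at unit rate while raising $v_0$ at rate $ng$. This preserves the equalities and lowers $L$. It changes the left side of (E.2) at rate

$$n\left(\frac{x^2}{v_1^2}-\frac{gy^2}{v_0^2}\right)<0.$$

So an optimum has $v_0\ge v_1$. Put

$$k=\frac{y-x}{I}>0,\qquad\operatorname{Var}\Gamma_0=\frac{v_0-v_1}{Ik^2},\qquad\operatorname{Var}\Gamma_i=\frac{v_1}{k^2}\quad(i\ge1).$$

The optimal mechanism is then $b_i=2\theta m+x\tilde d_i+k\tilde z_i$, with $z_i=D+\Gamma_0+\Gamma_i$. The pairs $(d_i,b_i)$ and $(d_i,z_i)$ carry the same information, so this is the equilibrium for those signals. ∎
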